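# Weakest Linked Vertex Subsets through a Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patkar and Narayanan proved that, in a loopless graph, a certain set of $k$ vertices obtained from the Principal Partition meets at most twice as many edges as any other set of $k$ vertices. We give a simpler proof of this theorem, for the same set. Their averaging and interpolation are replaced by a comparison of degrees with one threshold, after which the theorem is a single chain of inequalities. The proof also shows that the sorting step of their algorithm can be omitted. We add a short derivation of their ratioCut improvement results for connected graphs with positive weights.

## 1 Introduction

When a block of a circuit partition has too many connections, one would like to remove some of its vertices while disturbing few edges. This leads to the following problem.

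Let $G(V,E)$ be an undirected graph. For $X\subseteq V$, let $\Gamma(X)$ be the set of edges with an endpoint in $X$, and put $f(X)=|\Gamma(X)|$. The **weakest linked $k$-vertex subset** problem, also called Min $k$-Vertex Cover, asks for a set of $k$ vertices minimizing $f$. It is NP-hard, being complementary to the densest subgraph problem with prescribed size.

**Remark 1** *All graphs are finite, nonempty and loopless. Parallel edges are allowed.*

Patkar and Narayanan [10] take two nested minimizers $A\subseteq B$ of $f(X)-\lambda|X|$ with $|A|\le k\le |B|$. They enlarge $A$ to size $k$ by adding the vertices of $B-A$ of smallest degree in $G-A$. Their Theorem 19 states that the resulting set is 2-approximate. This is the theorem we reprove.

The original proof, the only one we know, is already short. It first treats $k=|A|$ separately. For other $k$, it compares the average degree of the added vertices with the average over $B-A$. It bounds the latter by a difference quotient of $f$, identifies that quotient with $\lambda$, and matches the result against an interpolated lower bound on the optimum. Averaging and interpolation are likewise used to analyse the related $k$-partition algorithm of Narayanan, Roy and Patkar [9]; see [1, Lemmas 3.2 and 3.3].

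Our proof needs no averages, no formula for $\lambda$, no intermediate estimate of the optimum and no separate treatment of $k=|A|$. It rests on one observation: *either all the added vertices have degree at most $2\lambda$, or all the rejected ones have degree at least $2\lambda$.* Accordingly, just one of $A$ and $B$ is compared with the optimum. From [10] we retain the counting of edges by their endpoints and the use of minimality. Carrying the approximation factor on the multiplier is a familiar device, used for example by Jain and Vazirani [5].

A different algorithm, which takes the $k$ vertices of smallest degree in $G$, is also 2-approximate [4, Lemma 1.1], [6]. Its analysis is shorter still, and we claim no improvement on it. However, it does not prove the theorem of [10], and that algorithm need not be optimal at the sizes where the algorithm of [10] is. Section 3.4 shows both facts on one example.

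The new proof is in Section 3.2 and depends on no other result. Section 3.3 supplies the standard construction of $A$ and $B$, which [10] takes from the literature. Section 4 treats ratioCut.

## 2 Preliminaries and Notation

We write $\subset$ for proper inclusion. For real $\lambda$, put
$$f_\lambda(X)=f(X)-\lambda|X|.$$
A **$\lambda$-minimizer** is a set that minimizes $f_\lambda$ over all subsets of $V$. The collection of these sets, for all $\lambda$, is the Principal Partition of $f$ (see [3,8]).

The **Principal Sequence** is the chain
$$\emptyset=U_0\subset U_1\subset\dots\subset U_t=V,$$
with critical values $\lambda_1<\dots<\lambda_t$, in which $U_{i-1}$ is the smallest and $U_i$ the largest $\lambda_i$-minimizer.

## 3 The Weakest Linked $k$-Vertex Subset Problem

### 3.1 The Algorithm

Given $0\le k\le |V|$, the algorithm of [10] proceeds as follows.

1. Choose $p$ with $|U_{p-1}|\le k\le|U_p|$. Put $A=U_{p-1}$, $B=U_p$ and $\lambda=\lambda_p$.
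2. For $v\in B-A$, let $d(v)$ be the degree of $v$ in $G-A$.
3. **Output** the set $S$ consisting of $A$ and the $k-|A|$ vertices of $B-A$ with smallest $d(v)$, ties being broken arbitrarily.

### 3.2 Justification of the Algorithm

The following contains Theorem 19 of [10].

**Theorem 2** *Let $A\subseteq B$ be any two $\lambda$-minimizers with $|A|\le k\le|B|$, and let $S$ be obtained by steps 2 and 3. Then $f(S)\le 2f(O)$ for every $O\subseteq V$ with $|O|=k$.*

**(Proof of Theorem 2:)** For $A\subseteq X\subseteq B$, put
$$c(X)=f(A)+\sum_{v\in X-A}d(v).$$
This counts each edge of $\Gamma(X)$ once or twice, and no other edge. So $f(X)\le c(X)\le 2f(X)$.

If $d\le2\lambda$ throughout $S-A$, let $Z=A$. Otherwise step 3 forces $d\geq 2\lambda$ throughout $B-S$, and we let $Z=B$. Deleting a vertex with $d\le 2\lambda$, or adding one with $d\ge2\lambda$, cannot decrease $c(X)-2\lambda|X|$. Hence
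$$f(S)-2\lambda k\;\le\;c(S)-2\lambda|S|\;\le\;c(Z)-2\lambda|Z|\;\le\;2f_\lambda(Z)\;\le\;2f_\lambda(O)\;=\;2f(O)-2\lambda k.\qquad\square$$

If $k=|A|$ or $k=|B|$, then $S$ is itself a $\lambda$-minimizer, and $f_\lambda(S)\le f_\lambda(O)$ says that $S$ is optimal. This is the optimality test of [10, Proposition 17]; see also [7].

**Remark 3** The same proof gives the following.

(a) *Sorting is unnecessary.* It suffices in step 3 to take the vertices with $d(v)\le2\lambda$ before the others, in any order within each class.

(b) Edges meeting $A$ are counted only once, so $c(Z)\le 2f(Z)-f(A)$. Thus $f(S)\le 2f(O)-f(A)$, a refinement that also follows from the inequalities of [10].

(c) If $A\subseteq B$ minimize $f_\lambda$ only to within an additive error $\varepsilon$, then $f(S)\le 2f(O)+2\varepsilon$.

### 3.3 Constructing the Principal Sequence

This subsection is included for completeness and contains nothing new. The nesting argument is classical [3,8], and the search procedure is that of Eisner and Severance [2].

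**Proposition 4** *The Principal Sequence exists and can be found by fewer than $2|V|$ minimum cut computations on networks of size $O(|V|+|E|)$.*

**(Proof of Proposition 4:)** Checking one edge at a time gives $f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)$. Therefore
$$f_\lambda(X\cap Y)+f_\mu(X\cup Y)\le f_\lambda(X)+f_\mu(Y)-(\mu-\lambda)|X-Y|.$$
So for $\lambda<\mu$, every $\lambda$-minimizer is contained in every $\mu$-minimizer.

The function $\lambda\mapsto\min_X f_\lambda(X)$ is concave and piecewise linear. Let $\lambda_1<\dots<\lambda_t$ be its breakpoints. On each of the $t+1$ remaining open intervals, all minimizers have the same size, namely minus the slope. By nesting they are then a single set. Call these sets $U_0,\dots,U_t$ in order. Letting $\lambda$ tend to $-\infty$ and to $+\infty$ gives $U_0=\emptyset$ and $U_t=V$. By continuity $U_{i-1}$ and $U_i$ are $\lambda_i$-minimizers, and by nesting every other one lies between them.

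For $\lambda\ge0$, form a network with three kinds of arcs:

- an arc of capacity $\lambda$ from the source to each vertex;
- an arc of infinite capacity from each vertex to each edge incident with it;
- an arc of capacity 1 from each edge to the sink.

The cheapest cut having exactly the vertices of $X$ on its source side has capacity $f_\lambda(X)+\lambda|V|$. So the minimum cut with smallest source side yields the smallest $\lambda$-minimizer.

Given $U_i\subset U_j$, starting with $\emptyset\subset V$, compute this minimizer for
$$\lambda=\frac{f(U_j)-f(U_i)}{|U_j|-|U_i|}\ge 0.$$
This value is an average of $\lambda_{i+1},\dots,\lambda_j$ with positive weights. If $j=i+1$, then $\lambda=\lambda_j$ and the minimizer found is $U_i$. Otherwise $\lambda_{i+1}<\lambda<\lambda_j$, the minimizer found is some $U_l$ with $i<l<j$, and we recurse on both halves. In all, $2t-1<2|V|$ cuts are computed. $\square$

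### 3.4 Comparison with the Smallest Degree Rule

Let $L$ consist of $k$ vertices of smallest degree in $G$. The known analysis of $L$ is
$$f(L)\le\sum_{v\in L}\deg v\le\sum_{v\in O}\deg v\le2f(O).$$
The middle inequality can fail when $L$ is replaced by $S$.

For $s\ge2$, take the disjoint union of a clique on a set $K$ of $2s$ vertices and the complete bipartite graph $K_{s,2s^2}$. Share each clique edge equally between its endpoints. Of each bipartite edge, give $2s/(2s+1)$ to the endpoint of degree $s$ and the rest to the other endpoint.

Each vertex of $K$ receives $s-\frac12$, and every other vertex receives $2s^2/(2s+1)>s-\frac12$. Moreover, $f(X)$ is at least the total received by $X$. So for $\lambda=s-\frac12$ we have $f_\lambda(X)\ge0$, with strict inequality unless $X\subseteq K$. Since $f_\lambda(\emptyset)=f_\lambda(K)=0$, it follows that $U_1=K$.

- For $k=1$, the set $S$ is one vertex of degree $2s-1$, while the optimum is $s$. The middle inequality fails, and letting $s$ grow shows that the factor 2 in Theorem 2 cannot be lowered.
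- For $k=2s$, the set $S=K$ is optimal, with $f(S)=2s^2-s$, whereas $f(L)=2s^2$.

## 4 Improving the RatioCut

The guarantees for the other algorithm of [10], given in its Lemmas 11–13, also follow quickly from the definition of a minimizer.

Let $G$ be connected, with positive vertex and edge weights. Write $w(X)$ for the vertex weight of $X$, and $g(X)$ for the weight of the edges with exactly one endpoint in $X$. For $\emptyset\ne X\subset V$, the ratioCut is
$$\rho(X)=\frac{g(X)}{w(X)\,w(V-X)}>0.$$
Fix a bipartition $(V_1,V_2)$ of $V$ into nonempty sets. Call a nonempty set **extremal in $V_i$** if, for some $\lambda$, it minimizes $g_\lambda=g-\lambda w$ over the subsets of $V_i$.

**Proposition 5** *Let $G$ be connected, with positive weights.*

*(a) If $X$ is extremal in $V_i$ and $X\subset Y\subseteq V_i$, then $\rho(X)<\rho(Y)$.*

*(b) Let $X_1$ and $X_2$ be extremal in $V_1$ and $V_2$ respectively, and let $X$ minimize $g$ subject to $X_1\subseteq X\subseteq V-X_2$. Then*
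$$\rho(X)\le\max\{\rho(X_1),\rho(X_2)\}\le\rho(V_1).$$
*The first inequality is strict unless $X\in\{X_1,V-X_2\}$, and $\rho(X)<\rho(V_1)$ unless $X=V_1$.*

**(Proof of Proposition 5:)** (a) Put $\tau=w(X)/w(Y)\in(0,1)$. Comparing $X$ with $\emptyset$ and with $Y$ gives
$$g_\lambda(X)\le\min\{0,g_\lambda(Y)\}\le\tau g_\lambda(Y).$$
The terms in $\lambda$ cancel, leaving $g(X)/w(X)\le g(Y)/w(Y)$. Now use $w(V-X)>w(V-Y)$ and $g(Y)>0$.

(b) We argue as in [10]. Both $Z=X_1$ and $Z=V-X_2$ satisfy $g(X)\le g(Z)$. By (a) and the symmetry $\rho(Z)=\rho(V-Z)$, both also satisfy $\rho(Z)\le\rho(V_1)$, strictly unless $Z=V_1$. This settles the case where $X$ is one of these two sets. Otherwise $w(X)$ lies strictly between their weights. Strict concavity of $x\mapsto x(w(V)-x)$ then gives $\rho(X)<\rho(Z)$ for one of them. $\square$

Connectedness serves only to make cuts positive. It is not stated in those lemmas of [10], but strictness requires some such assumption. Indeed, if $G$ has three components and $V_1$ is the union of two, then each of the two is extremal for $\lambda=0$, and all the ratioCuts concerned are zero.

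## 5 Conclusion

The factor 2 for the algorithm of Patkar and Narayanan follows from counting edges by their endpoints and comparing degrees with the threshold $2\lambda$. That comparison selects one of the two minimizers, whose defining inequality finishes the proof. Submodularity and network flows are needed only to produce the two minimizers.
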